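\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\begin{frontmatter}

\title{Sequential and multistage designs for estimating the product of a growing number of means with cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The product $\theta$ of $n$ exponential family means is estimated under squared error loss, with conjugate priors and a cost of order $c$ per observation. We find the optimal Bayes risk to first order, uniformly in $n$, as $E\theta^2/c\to\infty$. It is the sum of the bound known for fixed $n$ and a screening cost given by an optimal stopping problem. The known bound is attainable if and only if $\sqrt c=o(E|\theta|)$. For identical populations we also find, with exact constants, the largest factor lost by using only $L$ stages. For $L=2$ it has order $n/\log n$ for Bernoulli, Poisson and gamma observations, and order $n$ for normal ones. For $L\ge3$ it has order $\log_{L-1}n/\log_Ln$, where $\log_j$ is the $j$ times iterated logarithm.
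\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $P_1,\dots,P_n$ be independent populations with unknown means $\xi_i$ and variances $\sigma_i^2$, and let one observation from $P_i$ cost $c_i$. A design for estimating $\theta=\prod_{i\le n}\xi_i$ is judged by its Bayes risk, the mean squared error plus the expected cost. Sequential designs for products go back to \cite{page} and \cite{rekab}; see also \cite{hs} and, for several factors, \cite{rt}. \cite{btt} treated the problem with costs in the exponential family. For fixed $n$ and vanishing costs they gave a two stage design whose risk is equivalent to
\begin{equation}\label{A}
A=2\sum_{i=1}^n\sqrt{c_i}\,E\sqrt{V_i},\qquad V_i=\sigma_i^2\prod_{j\ne i}\xi_j^2,
\end{equation}
and a matching lower bound for designs whose scaled sample sizes converge. Later work refines the order of approximation \citep{btt15} or replaces the risk by a confidence requirement \citep{ski}, again for a fixed number of factors. Products of many factors appear in the Monte Carlo literature; see, e.g., \cite{kcj}. We know of no result on the optimal Bayes risk when $n$ grows.

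We ask how many factors are allowed before (\ref{A}) ceases to be the optimal risk, and what takes its place. A long product is usually negligible, and its expectation comes from rare large values. A design must therefore pay to find out whether $\theta$ is worth estimating at all. Theorems \ref{lower} and \ref{upper} compute this screening cost and show that it adds to $A$. Theorem \ref{two} gives the risk of the best two stage design, and Theorem \ref{price} gives the worst loss caused by any fixed number of stages.

For example, take exponential observations whose rates have gamma priors with shape $3$ and rate $2$, and a fixed common cost $c$. Then $A=2n\sqrt c$. As $n\to\infty$, the optimal risk is equivalent to $n(2\sqrt c+2.614\ldots c)$, and the best two stage risk to $cn^2/(2\log n)$.

Several ideas are borrowed. The last stage of our designs is essentially the second stage of \cite{btt}. Pointwise bounds on the posterior risk come from \cite{by}, and the use of information per unit cost from \cite{chernoff}. Section 6 uses change of measure arguments of the kind found in multistage testing \citep{lorden}. Iterated logarithms occur as the price of few rounds in selection problems \citep{aaak}.

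The model is the following. Given $\theta_i$, the observations $x_{i1},x_{i2},\dots$ from $P_i$ are independent with density $e^{\theta_ix-\psi_i(\theta_i)}$ with respect to a nondegenerate measure. The natural parameter space $\Omega_i$ is open. Thus $\xi_i=\psi_i'(\theta_i)$ and $\sigma_i^2=\psi_i''(\theta_i)$. The $\theta_i$ are independent, with the conjugate priors of \cite{dy} on the whole of $\Omega_i$:
\[
\pi_i(\theta_i)\propto e^{r_i(\mu_i\theta_i-\psi_i(\theta_i))},\qquad r_i>0,\quad\mu_i\in\psi_i'(\Omega_i).
\]
The costs are $c_i=c\lambda_i$ with $\lambda_i>0$. The sequence of families, priors and weights $\lambda_i$ is fixed and periodic, with an arbitrary period $J$. Any fixed finite set of populations is thus a special case. We suppose that, for some $p\ge1$ and all $i$,
\begin{equation}\label{cond}
E\sigma_i^2<\infty,\qquad E|\xi_i|^{2p}<\infty,\qquad E\bigl|\log|\xi_i|\bigr|<\infty.
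\end{equation}
We write $\langle y_i\rangle=J^{-1}\sum_{i\le J}y_i$. Limits are taken along arbitrary sequences of pairs $(n,c)$. The letters $C$ and $\delta$ denote positive constants that do not depend on $n$, $c$ or the design under study.

\section{The Bayes risk and the screening cost}

Let $q_{ik}$ and $s_{ik}$ be the posterior expectations of $\xi_i^2$ and $\sigma_i^2$ given $x_{i1},\dots,x_{ik}$. These are positive martingales in $k$, and they converge a.s.\ and in $L^1$ to $\xi_i^2$ and $\sigma_i^2$. The posterior variance of $\xi_i$ is
\[
v_{ik}=\frac{s_{ik}}{k+r_i};
\]
see \cite{tbb}, or equation (2) of \cite{btt}.

A design chooses at each step, from the past data and an independent randomization, either a population to observe or to stop. Let $m_i$ be its final sample sizes and $\mathcal F$ its final information. Put
\[
T=\sum_{i=1}^n\lambda_im_i,\qquad Q=E[\theta^2\mid\mathcal F]=\prod_{i=1}^nq_{im_i}.
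\]
The posterior is a product measure, so the risk of the design, used with the Bayes estimator, is $E[W+cT]$, where
\begin{equation}\label{W}
W=Var[\theta\mid\mathcal F]=Q\Bigl\{1-\prod_{i=1}^n\Bigl(1-\frac{v_{im_i}}{q_{im_i}}\Bigr)\Bigr\}\le Q.
\end{equation}
Let $R_\infty$ be the infimum of the risk over all designs. Let $R_L$ be the infimum over $L$ stage designs. These take $L$ batches of observations, possibly empty, each batch being chosen as a function of the earlier ones.

Three quantities describe the position of $c$ relative to $n$:
\[
\rho=\frac{E|\theta|}{\sqrt c},\qquad D=\log\frac{E\theta^2}{c},\qquad
d_*=\Bigl\langle\log\frac{E\xi_i^2}{(E|\xi_i|)^2}\Bigr\rangle>0.
\]
They satisfy
\begin{equation}\label{scales}
D=nd_*+2\log\rho+O(1),\qquad
A=2c\rho\sum_{i=1}^n\sqrt{\lambda_i}\,\frac{E\sigma_i}{E|\xi_i|}\asymp cn\rho.
\end{equation}
Taking no observation has risk at most $ce^D$. Hence large samples can be useful only when $D\to\infty$.

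Put $\ell_{ik}=\log(q_{i0}/q_{ik})$. Then $Q\le c$ exactly when $\sum_i\ell_{im_i}\ge D$. For $d\ge0$ define
\begin{equation}\label{K}
K(d)=\inf\bigl\{\langle\lambda_iE\tau_i\rangle:\ \langle E\ell_{i\tau_i}\rangle\ge d\bigr\},
\end{equation}
where $\tau_i$ ranges over the bounded randomized stopping times of the single population $P_i$, $i\le J$. The function $K$ depends on neither $n$ nor $c$. The \emph{screening cost} is
\[
S=cn\,K\bigl(\min\{D/n,\,d_*\}\bigr).
\]

\begin{lem}\label{lK}
The function $K$ is convex and nondecreasing, with $K(0)=0$. For large $k$ one has $\langle E\ell_{ik}\rangle>d_*$, so $K$ is finite beyond $d_*$. Moreover $\kappa=\lim_{d\downarrow0}K(d)/d$ is positive. Consequently $S\asymp c\min\{D,n\}$, and
\begin{equation}\label{reg}
K((1-\varepsilon)d)\ge(1-C\varepsilon)K(d)\qquad(0\le d\le d_*,\ 0\le\varepsilon\le1).
\end{equation}
\end{lem}

\begin{proof}
Convexity follows by mixing stopping rules. Let $\ell_{i\infty}=\log(q_{i0}/\xi_i^2)$, which is integrable by (\ref{cond}). Since $Ee^{-\ell_{ik}}=1$, the negative parts of the $\ell_{ik}$ are uniformly integrable. Fatou's lemma and the strict Jensen inequality give $\liminf_k\langle E\ell_{ik}\rangle\ge\langle E\ell_{i\infty}\rangle>d_*$.

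Next, $\ell_{i0}=0$ and $\ell_{ik}\le E[\ell_{i\infty}\mid x_{i1},\dots,x_{ik}]$. The event $\{\tau_i\ge1\}$ is independent of $\theta_i$. Hence
\[
E\ell_{i\tau_i}\le P(\tau_i\ge1)\,E\ell_{i\infty}\le E\tau_i\,E\ell_{i\infty},
\]
and $\kappa>0$. The last assertions hold because $K$ is Lipschitz on $[0,d_*]$ and $K(d)\ge\kappa d$.
\end{proof}

The usual linearization of (\ref{W}) is not uniform in $n$. We use the following inequality instead.

\begin{lem}\label{ineq}
Let $Q>0$, $0<h<1$, $0<u_i\le1$, $t_i\ge0$ and $0\le g_i\le1/h$. Suppose that $g_i^2\le t_iu_i$ whenever $u_i\le h$. Then
\[
Q\Bigl\{1-\prod_{i=1}^n(1-u_i)\Bigr\}+c\sum_{i=1}^nt_i\ \ge\
\min\Bigl\{hQ,\ 2\sqrt{(1-h)cQ}\,\sum_{i=1}^ng_i\Bigr\}.
\]
If $Q\ge4cn^2/h^4$, the minimum equals its second term.
\end{lem}

\begin{proof}
Let $\eta=1-\prod(1-u_i)$. The inequality is clear if $\eta>h$. Otherwise every $u_i$ is at most $h$, and $\sum u_i\le-\log(1-\eta)\le\eta/(1-h)$. The left side is then at least $2\{(1-h)cQ\sum u_i\sum t_i\}^{1/2}$, and the Cauchy--Schwarz inequality applies. The last statement follows from $\sum g_i\le n/h$.
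\end{proof}

Suppose now that nonrandom numbers $k_1,\dots,k_n$ of observations have been taken. Let $\mathcal G$ be the information they give, and put $Q_{\mathcal G}=\prod_iq_{ik_i}$ and
\[
U_i=E[V_i\mid\mathcal G]=s_{ik_i}\prod_{j\ne i}q_{jk_j}.
\]
If the $m_i\ge k_i$ are $\mathcal G$-measurable, the populations are independent given $\mathcal G$, and (\ref{W}) yields
\begin{equation}\label{condW}
E[W\mid\mathcal G]=Q_{\mathcal G}\Bigl\{1-\prod_{i=1}^n\Bigl(1-\frac{s_{ik_i}}{(m_i+r_i)q_{ik_i}}\Bigr)\Bigr\}
\le\sum_{i=1}^n\frac{U_i}{m_i+r_i}.
\end{equation}
We call \emph{final stage} the choice $m_i=k_i+\lfloor\sqrt{U_i/c_i}\rfloor$.

\begin{lem}\label{final}
For the final stage,
\[
E[W\mid\mathcal G]+\sum_ic_i(m_i-k_i)\le C\sum_i\sqrt{c_iU_i},
\]
and one may take $C=2$ if all $k_i\ge1$. If all $k_i$ equal $k$ and $k/n^2\to\infty$, then $2\sum_iE\sqrt{c_iU_i}\le(1+o(1))A$.
\end{lem}

\begin{proof}
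The first claim follows from (\ref{condW}), since $m_i+r_i\ge\min\{1,k_i+r_i\}\sqrt{U_i/c_i}$. For the second, $E\sqrt{s_{ik}}\to E\sigma_i$, and
\[
E\sqrt{q_{jk}}\le E|\xi_j|+E\sqrt{v_{jk}}\le(1+Ck^{-1/2})E|\xi_j|.
\]
Finally, $(1+Ck^{-1/2})^n\to1$.
\end{proof}

\section{Lower bound for any number of populations}

\begin{thm}\label{lower}
As $D\to\infty$, uniformly in $n\ge1$,
\[
R_\infty\ge(1-o(1))(A+S).
\]
\end{thm}

\begin{proof}
Take any sequence of designs and put $Y=W+cT$. We shall obtain $A$ from the large values of $Y$, and $S$ from $Y$ truncated.

Fix $0<h<\min_iv_{i0}/q_{i0}$ and define
\[
g_i=\min\Bigl\{\frac1h,\ \inf\Bigl\{\sqrt{\lambda_ikv_{ik}/q_{ik}}:\ k\ge1,\ v_{ik}/q_{ik}\le h\Bigr\}\Bigr\},
\qquad G=\sum_{i=1}^ng_i.
\]
The $g_i$ are independent and do not depend on the design. The ratios $v_{ik}/q_{ik}$ are positive, and $kv_{ik}/q_{ik}\to\sigma_i^2/\xi_i^2\in(0,\infty)$ a.s. Therefore $g_i>0$ a.s., and $g_i\uparrow\sqrt{\lambda_i}\,\sigma_i/|\xi_i|$ as $h\downarrow0$. Lemma \ref{ineq}, with $t_i=\lambda_im_i$ and $u_i=v_{im_i}/q_{im_i}$, gives
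\begin{equation}\label{point}
Y\ge\min\bigl\{hQ,\ 2\sqrt{(1-h)cQ}\,G\bigr\}.
\end{equation}

\emph{Step 1.} Suppose that $\rho$ is bounded away from $0$. We show that, for every fixed $M\ge0$,
\begin{equation}\label{s1}
E(Y-Mcn)^+\ge(1-o(1))A.
\end{equation}
Let $P^*$ have density $|\theta|/E|\theta|$ with respect to $P$. Put $Z=E[\,|\theta|\mid\mathcal F]$, so that $Z\le\sqrt Q$. Conditioning on $\mathcal F$ gives
\[
E^*\Bigl[\frac{E|\theta|}{Z}\Bigr]=1,\qquad E^*\Bigl[\frac{|\theta|Z}{Q}\Bigr]=1.
\]
Since the $|\xi_i|$ are not constant, we also have
\[
E^*\sqrt{\frac{E|\theta|}{|\theta|}}=\prod_{i=1}^n\frac{E\sqrt{|\xi_i|}}{\sqrt{E|\xi_i|}}\le e^{-\delta n}.
\]
By Markov's inequality, with $P^*$-probability at least $1-3\varepsilon$,
\[
Q\ge\varepsilon Z|\theta|\ge\varepsilon^4e^{2\delta n}(E|\theta|)^2=\varepsilon^4e^{2\delta n}\rho^2c.
\]
By (\ref{scales}), $D\to\infty$ implies $\rho e^{\delta n}/n\to\infty$. Thus $Q/(cn^2)\to\infty$ in $P^*$-probability. Using (\ref{point}) and $G\le n/h$, we get
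\begin{align*}
E(Y-Mcn)^+&=E|\theta|\;E^*\Bigl[\frac{(Y-Mcn)^+}{Z}\Bigr]
\ge E|\theta|\;E^*\Bigl[\frac{(Y-Mcn)^+}{\sqrt Q}\Bigr]\\
&\ge2\sqrt{(1-h)c}\;E|\theta|\,\bigl(E^*G-n\,o(1)\bigr).
\end{align*}
As $h\downarrow0$, $E^*g_i=E[|\xi_i|g_i]/E|\xi_i|$ increases to $\sqrt{\lambda_i}E\sigma_i/E|\xi_i|$. The convergence is uniform in $i$ by periodicity. Now (\ref{s1}) follows from (\ref{scales}).

\emph{Step 2.} Suppose that $\rho$ is bounded above, so that $D=O(n)$ and $n\to\infty$. We show that, for every large fixed $M$,
\begin{equation}\label{s2}
E\min\{Y,McD\}\ge(1-C_1/M-o(1))S,
\end{equation}
where $C_1$ does not depend on $M$. We may assume that the left side is at most $S$. Since $S\le C_0cD$ with $C_0=K(d_*)/d_*$, we then have $P(Y>McD)\le C_0/M$.

Truncate the design by stopping just before any observation that would make $T$ exceed $MD$. Primes refer to the truncated design, and
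\[
\Lambda'=\sum_i\ell_{im_i'}=D-\log(Q'/c).
\]
The two designs coincide on $\{Y\le McD\}$. By the law of large numbers, $G\ge\delta n$ with probability tending to one. When both events occur, (\ref{point}) and $D=O(n)$ give $Q'=Q\le CcD$. Also $Ee^{-\Lambda'}=1$, so the negative part of $\Lambda'$ has expectation at most $1$. Hence
\begin{equation}\label{drift}
E\Lambda'\ge(1-C_0/M-o(1))D.
\end{equation}

Each $m_i'$ is a bounded randomized stopping time of $P_i$. Indeed, whether the design asks for $x_{i,k+1}$ is determined by $x_{i1},\dots,x_{ik}$, the randomization and the sequences of the other populations. The last two are independent of $P_i$. Put $n'=J\lceil n/J\rceil$ and $m_i'=0$ for $n<i\le n'$. Applying (\ref{K}) to each block of $J$ populations, and then convexity, we obtain
\[
E\min\{Y,McD\}\ge cET'\ge cn'K(E\Lambda'/n').
\]
Together with (\ref{drift}) and (\ref{reg}), this proves (\ref{s2}).

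\emph{Step 3.} By passing to subsequences we may assume that $\rho$ has a limit in $[0,\infty]$. If the limit is $\infty$, then $S=O(cn)=o(A)$, and (\ref{s1}) suffices.

If the limit is finite, then
\begin{equation}\label{AS}
\frac AS\asymp\frac{n\rho}{\min\{D,n\}}\le C\rho+o(1),
\end{equation}
because either $D\ge nd_*/2$ or $\rho\le Ce^{-nd_*/4}$. So (\ref{s2}) suffices when the limit is $0$.

If the limit is positive and finite, both steps apply. Choose $M'$ with $MD\le M'n$. Then
\[
Y\ge\min\{Y,McD\}+(Y-M'cn)^+.
\]
Add (\ref{s1}) and (\ref{s2}), and let $M\to\infty$.
\end{proof}

\section{A first order optimal design}

We may restrict attention to sequences along which $D\to\infty$ and $D/n\to d\in[0,\infty]$. If $d>d_*$, take $k=\lceil\sqrt\rho\,\rceil$ observations from each population and then run the final stage.

If $d\le d_*$, fix $\varepsilon>0$ and read $K(d)/d$ as $\kappa$ when $d=0$. Use (\ref{K}) at a point slightly larger than $d$. By Lemma \ref{lK}, this gives bounded stopping rules $\tau_1,\dots,\tau_J$ such that
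\[
d_1=\langle E\ell_{i\tau_i}\rangle>d,\qquad\langle\lambda_iE\tau_i\rangle\le\bigl(K(d)/d+\varepsilon\bigr)d_1.
\]
The design then has two parts.

\begin{description}
\item[Screening] Apply independent copies of these rules to the successive complete blocks of $J$ populations. End the experiment after the first block at which $Q\le c$.
\item[Estimation] If there is no such block, bring every sample size up to $n^3$ and run the final stage.
\end{description}

\begin{thm}\label{upper}
As $D\to\infty$, uniformly in $n\ge1$,
\[
R_\infty\sim2\sum_{i=1}^n\sqrt{c_i}\,E\sqrt{V_i}+cn\,K\bigl(\min\{D/n,d_*\}\bigr).
\]
Moreover $R_3\le(1+o(1))A+O(cn)$.
\end{thm}

\begin{proof}
By Theorem \ref{lower}, only upper bounds are needed. If $d>d_*$, then $n=O(D)$ and $\log\rho\ge\delta D$ by (\ref{scales}). Hence $k/n^2\to\infty$, and the first stage costs $O(cnk)=o(A)$. Lemma \ref{final} gives $R_2\le(1+o(1))A$, which proves both claims in this case.

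Let $d\le d_*$. Then $n\to\infty$ and $S\sim cD\,K(d)/d$. During screening, $\log(E\theta^2/Q)$ is a random walk indexed by the blocks. Its step $X$ has mean $Jd_1$ and satisfies $Ee^{-X}=1$. Screening ends when the walk reaches $D$. By the elementary renewal theorem for walks with positive drift, the walk continued indefinitely needs $(1+o(1))D/(Jd_1)$ steps on average to do so. By Wald's identity, the expected cost of screening is at most
\[
\bigl(K(d)/d+\varepsilon+o(1)\bigr)cD.
\]
If screening ends the experiment, then $W\le Q\le c=o(S)$.

Since $d_1>d$ and $Ee^{-X}<\infty$, Chernoff's bound shows that the walk is below $D$ after $\lfloor n/J\rfloor$ steps with probability at most $e^{-\delta n}$. The expected cost of bringing the sample sizes to $n^3$ is therefore $O(cn^4e^{-\delta n})=o(S)$. By Lemma \ref{final}, the final stage and the error after it contribute at most $(1+o(1))A$. Letting $\varepsilon\downarrow0$ proves the first claim.

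For three stages, choose a fixed $k$ with $\langle E\ell_{ik}\rangle>d_*$. Replace the screening by one batch of $k$ observations from every population, and stop if $Q\le c$. This batch costs $O(cn)$, and the probability of continuing is again at most $e^{-\delta n}$.
\end{proof}

\begin{cor}\label{c1}
Let $D\to\infty$. Then $R_\infty\sim A$ if and only if $\rho\to\infty$, and in that case $R_3\sim A$. If $\rho\to0$, then $R_\infty\sim S$ and $A=o(R_\infty)$.
\end{cor}

\begin{proof}
Combine Theorem \ref{upper} with (\ref{scales}) and (\ref{AS}).
\end{proof}

\section{The best two stage procedure}

In this section and the next, the populations are identical: $J=1$ and $\lambda_i=1$. We drop the index $i$ where possible and write
\[
a=E|\xi|,\qquad b=E\xi^2,\qquad\alpha_k=E\sqrt{q_k},\qquad\varphi(k)=\log(\alpha_k/a).
\]
The sequence $\varphi(k)$ is nonincreasing and tends to $0$. Two stage designs are governed by its rate of decrease. We assume in this section that
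\begin{equation}\label{H}
\varphi(k)\sim f(k),\qquad f(t)=\frac{\beta(\log t)^\gamma}{t},\qquad\beta>0,\quad\gamma\in\{0,1\}.
\end{equation}
In particular every $\varphi(k)$ is positive. The function $f$ is convex and decreasing on $[5,\infty)$.

\begin{lem}
If $E[\sigma^4/\xi^2]<\infty$, then (\ref{H}) holds with $\gamma=0$ and $\beta=E[\sigma^2/|\xi|]/(2a)$. This covers Bernoulli, Poisson and gamma observations. For normal observations of unit variance, (\ref{H}) holds with $\gamma=1$ and $\beta=\pi(0)/(2a)$.
\end{lem}

\begin{proof}
Let $\hat\xi_k$ be the posterior mean of $\xi$. In the first case $\psi'$ has no zero in $\Omega$, since $\sigma^4/\xi^2$ would not be integrable near it. So $E|\hat\xi_k|=a$, and
\[
(k+r)(\alpha_k-a)=E\Bigl[\frac{s_k}{\sqrt{q_k}+|\hat\xi_k|}\Bigr].
\]
The integrand tends a.s.\ to $\sigma^2/(2|\xi|)$. It is bounded in $L^2$, because the Cauchy--Schwarz inequality bounds $s_k^2/q_k$ by the posterior expectation of $\sigma^4/\xi^2$. Hence the expectations converge. In the three families named, $\sigma^2/\xi$ is an affine function of $\xi$, so (\ref{cond}) gives the required moment.

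In the normal case put $v=1/(k+r)$. For $k\ge1$ the densities $\pi_k$ of $\hat\xi_k$ are normal, uniformly bounded and uniformly Lipschitz, and $\pi_k(0)\to\pi(0)$. With $N$ standard normal,
\[
a-E|\hat\xi_k|=\int\bigl(E|x+\sqrt vN|-|x|\bigr)\pi_k(x)\,dx=O(v),
\]
whereas
\[
\alpha_k-E|\hat\xi_k|=\int\frac{v\,\pi_k(x)\,dx}{\sqrt{x^2+v}+|x|}=\frac{\pi_k(0)}2\,v\log\frac1v+O(v).\qedhere
\]
\end{proof}

\begin{thm}\label{two}
If $n\to\infty$ and $\liminf D/n\ge d_*$, then
\[
R_2\sim H:=\inf_{t\ge5}\bigl\{cnt+Ae^{nf(t)}\bigr\}.
\]
\end{thm}

\begin{proof}
The hypothesis means that $\rho\ge e^{-o(n)}$. Hence $\rho e^{nf(t)}\to\infty$ uniformly for bounded $t$, and so $H/(cn)\to\infty$. Fix $\varepsilon>0$.

For all $k$ at least some $k(\varepsilon)$, we have $\varphi(k)\le f(k/(1+\varepsilon))$ and $E\sqrt{s_k}\le(1+\varepsilon)E\sigma$. Given $t\ge5$, take $k=\max\{k(\varepsilon),\lceil(1+\varepsilon)t\rceil\}$ observations from each population and run the final stage. By Lemma \ref{final}, the risk is at most
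\begin{equation}\label{up2}
cnk+\frac{E\sqrt{s_k}}{E\sigma}\,Ae^{n\varphi(k)},
\end{equation}
which is at most $(1+\varepsilon)\{cnt+Ae^{nf(t)}\}+O(cn)$. This proves the upper bound.

Now take any two stage design, with risk $R$ and with first stage sizes $k_1,\dots,k_n$ of mean $\bar k$. We may assume that $cn\bar k\le H$. The choice $t=n^2$ in $H$ then shows that $\bar k=O(n^2+\rho)$. Fix $0<h<1$ and put
\[
Y=E[W\mid\mathcal G]+c\sum_im_i,\qquad g_i=\min\bigl\{1/h,\sqrt{s_{ik_i}/q_{ik_i}}\bigr\}.
\]
Apply Lemma \ref{ineq} to (\ref{condW}) with $t_i=m_i+r$. Whenever $Q_{\mathcal G}\ge4cn^2/h^4$, it gives
\begin{equation}\label{pt2}
Y+cnr\ge2\sqrt{(1-h)cQ_{\mathcal G}}\,\sum_ig_i.
\end{equation}

Let $P^\circ$ have density $\sqrt{Q_{\mathcal G}}/E\sqrt{Q_{\mathcal G}}$. Each of the numbers $Eq_k^{1/4}/\alpha_k$ is at most $\alpha_k^{-1/2}<a^{-1/2}$. Their limit $E\sqrt{|\xi|}/a$ is also less than $a^{-1/2}$, and hence so is their supremum. Therefore
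\[
E^\circ\bigl[(Q_{\mathcal G}/a^{2n})^{-1/4}\bigr]\le e^{-\delta n}.
\]
With $P^\circ$-probability at least $1-e^{-\delta n/2}$ we thus have $\sqrt{Q_{\mathcal G}/c}\ge\rho e^{\delta n}$. This is of larger order than $n^2+\rho$. So on that event (\ref{pt2}) holds, and $cn(\bar k+r)/\sqrt{Q_{\mathcal G}}=o(n\sqrt c)$ uniformly. Since $Y\ge cn\bar k$ everywhere,
\[
R-cn\bar k=E\sqrt{Q_{\mathcal G}}\;E^\circ\Bigl[\frac{Y-cn\bar k}{\sqrt{Q_{\mathcal G}}}\Bigr]
\ge2\sqrt{(1-h)c}\,\Bigl(\prod_j\alpha_{k_j}\Bigr)\Bigl(\sum_iE^\circ g_i-o(n)\Bigr).
\]
The function $\min\{\sqrt s,\sqrt q/h\}$ is concave in $(s,q)$. By Jensen's inequality,
\[
E^\circ g_i\ge E\min\{\sigma,|\xi|/h\}/\alpha_{k_i},
\]
and the right side is bounded away from $0$. For $h$ small and $n$ large, it follows that
\begin{equation}\label{low2}
R\ge cn\bar k+(1-\varepsilon)\,\frac An\sum_{i=1}^n\exp\Bigl\{\sum_{j\ne i}\varphi(k_j)\Bigr\}.
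\end{equation}

Choose $t_0\ge5$ such that $\varphi(k)\ge(1+\varepsilon/2)f((1+\varepsilon)k+t_0)$ for all $k\ge0$. For large $k$ this holds by (\ref{H}), whatever $t_0\ge5$ is. For the remaining $k$ it holds once $t_0$ is large. By convexity of $f$, for large $n$ and every $i$,
\[
\sum_{j\ne i}\varphi(k_j)\ge nf(t),\qquad t=(1+2\varepsilon)\bar k+t_0.
\]
Now (\ref{low2}) gives $R\ge(1-\varepsilon)(H-cnt_0)/(1+2\varepsilon)$. Since $cn=o(H)$, the lower bound follows.
\end{proof}

\begin{cor}\label{c2}
Let $n\to\infty$ and $\liminf D/n\ge d_*$.
\begin{enumerate}
\item[(i)] $R_2\sim R_\infty$ if and only if $\rho/(n(\log n)^\gamma)\to\infty$.
\item[(ii)] If $\log\rho=o(\log n)$, then $R_2\sim\beta cn^2(\log n)^{\gamma-1}$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) We have $H/(cn)\to\infty$ and $R_\infty\sim A+cnK(d_*)$. Hence $R_2\sim R_\infty$ if and only if $H\sim A$. This holds if and only if there is $t=o(\rho)$, $t\ge5$, with $nf(t)\to0$. The last condition means that $t/(n(\log n)^\gamma)\to\infty$.

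(ii) Put $t_\pm=(1\pm\varepsilon)\beta n(\log n)^{\gamma-1}$. Then
\begin{equation}\label{tpm}
e^{nf(t_\pm)}=n^{1/(1\pm\varepsilon)+o(1)}.
\end{equation}
Since $A=cn^{1+o(1)}$, the term $Ae^{nf(t)}$ is $o(cnt_+)$ at $t=t_+$, and it exceeds $cnt_-$ for all $t\le t_-$. Thus $cnt_-\le H\le(1+o(1))cnt_+$.
\end{proof}

Consider the example of the Introduction. There $\sigma=\xi$, $a=1$, $b=2$, $d_*=\log2$, $\gamma=0$ and $\beta=1/2$. The posterior law of $\xi^2/q_k$ does not depend on the data, so $\ell_k-E\ell_k$ is a martingale. The logarithmic moment of the gamma law gives
\[
E\ell_{k+1}-E\ell_k=\log\frac{k+3}{k+1}-\frac2{k+3},
\]
which decreases in $k$. By optional stopping and Jensen's inequality, $K$ is the piecewise linear function with $K(E\ell_k)=k$. This gives $K(\log2)=2.614\ldots$. For fixed $c$, the two equivalents stated in the Introduction follow from Theorem \ref{upper} and Corollary \ref{c2}(ii).

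\section{The price of a fixed number of stages}

Assume that (\ref{cond}) holds with some $p>1$. We determine
\[
\Gamma_L(n)=\sup_{c>0}\frac{R_L}{R_\infty}.
\]
Write $\log_0n=n$ and $\log_{j+1}n=\log\log_jn$, and put $w=\log_{L-1}n$. Define
\[
I_k=E\Bigl[\frac{q_k}b\log\frac{q_k}b\Bigr],\qquad I=\max_{k\ge1}\frac{I_k}k.
\]
The $I_k$ are bounded, and they are positive for large $k$. So the maximum is positive and is attained at some $k_0$.

Let $\tilde P$ have density $\theta^2/b^n$. On the information of any design its density is $Q/b^n$. Under $\tilde P$ the populations are independent, $\log(q_k/b)$ has mean $I_k$, and
\begin{equation}\label{mom}
\tilde E(q_k/b)^{-1}=1,\qquad\tilde E(q_k/b)^{p-1}\le C_p:=E|\xi|^{2p}/b^p.
\end{equation}

\begin{lem}\label{small}
Fix $L\ge2$ and let $n\to\infty$. If $0\le D=o(n)$, then $R_L=O(c(D+w))$. If $L\ge3$ and $0\le D=o(w)$, then $R_L\le(1+o(1))cw/I$.
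\end{lem}

\begin{proof}
Since $q_{k_0}$ is not constant, $\alpha_{k_0}=\sqrt b\,e^{-\delta_0}$ with $\delta_0>0$. Let $Q^{(N)}$ be the value of $Q$ after $k_0$ observations from each of the first $N$ populations. Then
\[
E\sqrt{Q^{(N)}/c}=e^{D/2-\delta_0N}.
\]
For $1\le j\le L-1$ put $N_j=\lceil(2D+\log_{L-j}n)/\delta_0\rceil$, which is at most $n$ for large $n$. Stage $j$ brings the first $N_j$ populations to $k_0$ observations each. After stage $j\le L-2$, stop if $Q\le c$. Stage $L$ is the final stage.

For $j\le L-2$, Markov's inequality shows that stage $j+1$ is reached with probability at most $e^{-D}/\log_{L-j-1}n$. Its expected cost is therefore $O(c)$. An early stop leaves $W\le c$. By Lemma \ref{final}, the final stage and the error after it contribute at most
\[
Cn\sqrt c\,E\sqrt{Q^{(N_{L-1})}}=O(c).
\]
So the risk is $ck_0N_1+O(c)$, which proves the first claim.

For the second claim, change only the first stage. Take $N_1=\lceil(1+\varepsilon)w/I_{k_0}\rceil$, and stop if $Q^{(N_1)}\le b^ne^w$. The probability of continuing is at most $e^{-w}=1/\log_{L-2}n$, so the second stage still has expected cost $O(c)$. The error on stopping after the first stage contributes at most
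\[
b^n\tilde P\bigl(\log(Q^{(N_1)}/b^n)\le w\bigr)\le ce^De^{-\delta w}=o(c),
\]
by Chernoff's bound and (\ref{mom}). The risk is thus at most $(1+\varepsilon)cw/I+O(c)$.
\end{proof}

\begin{thm}\label{price}
Let $n\to\infty$. If (\ref{H}) holds, then
\[
\Gamma_2(n)\sim\frac{\beta}{K(d_*)}\,n(\log n)^{\gamma-1}.
\]
For every fixed $L\ge3$, whether or not (\ref{H}) holds,
\[
\Gamma_L(n)\sim\frac1{\kappa I}\,\frac{\log_{L-1}n}{\log_Ln}.
\]
\end{thm}

\begin{proof}
A design either takes no observation or pays at least $c$. Hence $R_\infty\ge\min\{c,Var\,\theta\}$, while $R_L\le Var\,\theta\le ce^D$. It follows that
\begin{equation}\label{triv}
R_L/R_\infty\le\max\{1,e^D\}.
\end{equation}
Since $Var\,\theta\ge(1-a^2/b)ce^D$, the same lower bound and Theorem \ref{lower} give
\begin{equation}\label{triv2}
R_\infty\ge\delta c(1+D)\qquad(0\le D\le nd_*).
\end{equation}
For the upper bounds we take an arbitrary sequence $c=c(n)$ and pass to subsequences. By (\ref{triv}) we may assume that $D\ge0$.

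\emph{The case $L=2$.} For the lower bound, choose $c$ so that $\rho=1/\log n$. Then $R_\infty\sim cnK(d_*)$, and Corollary \ref{c2}(ii) applies.

For the upper bound, let $D/n\to d$. If $d=0$, the ratio is $O(\log n)$ by Lemma \ref{small} and (\ref{triv2}). If $0<d<d_*$, use the bound (\ref{up2}) with a fixed $k\ge1$ such that $\varphi(k)<(d_*-d)/2$. It gives $R_2=O(cn)$, so the ratio is bounded. If $d\ge d_*$, Theorem \ref{two} and (\ref{tpm}) give
\[
R_2\le(1+o(1))\,t_+\bigl(cn+o(1)A\bigr),
\]
while $R_\infty\sim cnK(d_*)+A$. The ratio is then at most $(1+o(1))t_+/K(d_*)$. Let $\varepsilon\downarrow0$.

\emph{Upper bound for $L\ge3$.} The claimed equivalent is $w/(\kappa I\log w)$. There are four cases.
\begin{itemize}
\item If $e^D\le w/(\log w)^2$, the ratio is $o(w/\log w)$ by (\ref{triv}).
\item If $e^D>w/(\log w)^2$ and $D=o(w)$, then $R_\infty\sim\kappa cD\ge(1-o(1))\kappa c\log w$. The second part of Lemma \ref{small} gives the required bound.
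\item If $\delta w\le D=o(n)$, the ratio is bounded, by Lemma \ref{small} and (\ref{triv2}).
\item If $D\ge\delta n$, the ratio is bounded, by the two parts of Theorem \ref{upper}.
\end{itemize}

\emph{Lower bound for $L\ge3$.} Choose $c$ so that $e^D=w\log w$. Then $R_\infty\sim\kappa c\log w$. Suppose that, along a subsequence, there are $L$ stage designs with risk at most $(1-\varepsilon)cw/I$. We derive a contradiction. Let $T_j$ be the total sample size and $Q_j$ the value of $Q$ after stage $j$.

If $T_L<n$, some population is never observed, and (\ref{W}) gives $W\ge Q_Lv_0/b$. Hence
\begin{equation}\label{must}
\tilde P(T_L<n)\le\frac{C\,EW}{b^n}\le Cwe^{-D}\to0.
\end{equation}
We now show that $T_L/n\to0$ in $\tilde P$-probability. Below, ``with high probability'' means with $\tilde P$-probability tending to one.

The size $T_{j+1}$ is a function of the first $j$ stages. So $\tilde E[T_{j+1}b^n/Q_j]=ET_{j+1}\le w/I$, and with high probability
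\begin{equation}\label{next}
T_{j+1}\le w^2\,Q_j/b^n\qquad(1\le j<L).
\end{equation}

The first stage is nonrandom, and $T_1\le(1-\varepsilon)w/I$. Under $\tilde P$, $\log(Q_1/b^n)$ is a sum of at most $T_1$ independent terms. Their variances are bounded by (\ref{mom}), and the sum of their means is at most $IT_1\le(1-\varepsilon)w$. By Chebyshev's inequality and (\ref{next}), with high probability
\[
T_2\le w^2e^{(1-\varepsilon/2)w}=o(\log_{L-2}n).
\]

After stage $j$, at most $T_j$ populations have been observed. Applying Jensen's inequality to these, and using $C_p\ge1$, we see that the posterior expectation of $|\theta|^{2p}$ is at least $Q_j^pC_p^{\,n-T_j}$. Since $E|\theta|^{2p}=b^{np}C_p^n$, this gives
\[
\tilde E\bigl[(Q_j/b^n)^{p-1}C_p^{-T_j}\bigr]\le1.
\]
By Markov's inequality and (\ref{next}), $T_{j+1}\le e^{C(T_j+w)}$ with high probability. For $2\le j<L$ we have $w=o(\log_{L-j}n)$. Hence, if $T_j/\log_{L-j}n\to0$ in $\tilde P$-probability, then so does $T_{j+1}/\log_{L-j-1}n$. By induction $T_L/n\to0$ in $\tilde P$-probability, which contradicts (\ref{must}). Thus $R_L\ge(1-o(1))cw/I$ for this choice of $c$, as required.
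\end{proof}

\section{Conclusion}

Uniformly in the number of populations, the optimal Bayes risk is equivalent to $A+S$ as $E\theta^2/c\to\infty$. The classical term $A$ dominates when $\sqrt c$ is small compared with $E|\theta|$, and the screening term $S$ dominates when it is large. For identical populations, two stage designs lose most near the transition between these regimes. A third stage reduces the largest loss to order $\log\log n/\log\log\log n$, and no fixed number of stages keeps it bounded.

\end{document}
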